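# Quantifying Heuristics Faster than Uniform Sampling in Finite-State Sequencing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The ordinal performance of a design is the fraction $\rho$ of the search space that is at least as good. Measuring it by uniform sampling takes about $1/\rho$ evaluations, so better heuristics cost more to quantify. We reduce this cost to an arbitrarily small power of $1/\rho$ when a design is an ordering of jobs and its performance is the cost accumulated by an explicitly given finite-state system. For every $\delta>0$, a randomized algorithm estimates $\rho$ to any fixed relative error in time $\rho^{-\delta}$ times a polynomial in the size of the system. The degree of the polynomial depends on $\delta$. The method also tests whether a design is good enough and samples almost uniformly from the designs that are at least as good. The test extends to finite-state stochastic systems with design-independent additive noise. Applications include the Traveling Salesman Problem with arbitrary integer distances, and the permutation Flow Shop Problem with a fixed number of machines and polynomially bounded integer processing times. The results are asymptotic, and the constants are large.

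**Keywords** Discrete Event Dynamic Systems · Ordinal Optimization · Heuristic · Approximate counting · Rare events

## Key notations

| Symbol | Meaning |
|---|---|
| $\Theta$, $\theta_H$ | The search space and a heuristic design |
| $J(\cdot)$ | The cost of a design |
| $F(t)$ | The fraction of designs with cost at most $t$ |
| $n$, $L$ | The number of jobs and the size of the system |
| $\alpha$ | The fraction of $\Theta$ regarded as good enough |
| $\varepsilon$, $\beta$ | Relative accuracy and error probability |
| $\log$ | Logarithm to base 2 |

## 1 Introduction

Ordinal Optimization (OO) judges a design by its rank in the search space (Ho et al. 1992). Shen, Zhao and Jia (2010) turned this principle into a method for quantifying heuristics. They compare a heuristic design with uniform samples, and conclude by Hypothesis Testing that it lies in a given top fraction $\alpha$ of the space.

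Their method needs on the order of $1/\alpha$ samples. It therefore cannot separate two heuristics once both are better than a random search of affordable length. In their conclusions, the authors ask whether a better sampling technique could replace uniform sampling as the basis for comparison.

We answer this question for sequencing problems evaluated by finite-state systems, a class that contains both of their example problems when the data are integers. For a system of size $L$ and every $\delta>0$, membership in the top fraction $\alpha$ can be tested, up to a fixed relative tolerance, in time

$$L^{C_\delta}\alpha^{-\delta},$$

where $C_\delta$ depends only on $\delta$. The rank itself can be estimated at the corresponding cost. The transition and cost tables must be given, but they are arbitrary. In particular, nothing is assumed about the distribution of performances or the mixing of a local search.

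Several lines of work address related questions.

- Splitting methods for rare events (Kahn and Harris 1951; Botev and Kroese 2008) apply widely. Their efficiency depends on a good importance function or a well-mixing sampler.
- Polynomial-time approximate counting is known for special structures, such as permanents (Jerrum et al. 2004) and Hamilton cycles in dense graphs (Dyer et al. 1998).
- Dynamic programming over subsets costs about $2^n$ for $n$ jobs (Held and Karp 1962). Recent algorithms decide Hamiltonicity in time $2^{n/(\log n)^{1/2-o(1)}}$ (Ajaykrishnan et al. 2026; Koana et al. 2026). Such bounds exceed the cost of sampling when, for example, $\log(1/\alpha)\le n^{0.99}$.
- Domination analysis bounds the worst-case rank of a particular algorithm's output (see Kühn et al. 2016). It does not measure an arbitrary given design.
- The closest results in form concern output-sensitive counting of cliques and of solutions to $k$-SUM (Tětek 2022; Censor-Hillel et al. 2025). They lower the exponent of the sampling cost to a smaller positive constant.

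To our knowledge, an arbitrarily small exponent was not previously known for estimating the rank of a tour or of a flow shop schedule.

The main new ingredient is a decomposition lemma. It replaces an event of probability $\rho$ by two independent events, each of probability at least roughly $\sqrt\rho$, at a cost that is a small power of $1/\rho$. Three older ideas are also used. Recursion on a guessed set of jobs goes back to Gurevich and Shelah (1987). Our sliding argument is of the kind used in necklace bisection (Alon and West 1986). The principle that rough counts can be refined to accurate ones is due to Sinclair and Jerrum (1989), and we implement it by splitting.

Section 2 reviews quantification by sampling, and Section 3 defines the model. Section 4 states the results, Section 5 applies them to two problems, and Section 6 concludes. The main proofs are in the appendices.

## 2 Preliminary

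### 2.1 Brief overview of quantification by sampling

Let $\theta$ be uniform on a finite space $\Theta$, and let $F(t)=P\{J(\theta)\le t\}$. The ordinal performance of $\theta_H$ is $\rho_H=F(J(\theta_H))$, so ties count against the heuristic. The hypotheses are

$$H_0:\rho_H<\alpha;\qquad H_1:\rho_H\ge\alpha .$$

Accepting $H_0$ when $H_1$ holds is the Type II error, which overrates the heuristic.

If $J$ is an arbitrary black box, order $1/\alpha$ evaluations are necessary. The designs as good as $\theta_H$ may form a random set of density $\alpha$, outside which $J$ is constant. Any improvement must therefore use the structure of the system.

### 2.2 Tests with a relative tolerance

An *$(\alpha,\varepsilon)$-test* at threshold $t$ answers "high" or "low". It *errs* if it answers "low" when $F(t)\ge\alpha$, or "high" when $F(t)\le(1-\varepsilon)\alpha$. A majority vote over $O(\log(2/\beta))$ runs reduces an error probability of $1/4$ to $\beta$.

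We will repeatedly use the following elementary fact. If a random variable $W$ has distribution function $G$, then

$$P\{G(W)\le z\}\le z\qquad(z\ge0). \tag{1}$$

## 3 Problem formulation

A *sequencing system* has a set $V$ of $n$ jobs, a nonempty set $R$ of modes, a set $X$ of states and an initial state $x_0$. For each step $i\in[n]=\{1,\dots,n\}$ it has two tables,

$$\tau_i:X\times V\times R\to X,\qquad c_i:X\times V\times R\to\mathbb Z\cup\{+\infty\}.$$

A design is a sequence $\theta=((v_1,\xi_1),\dots,(v_n,\xi_n))$ in which every job occurs once and each $\xi_i$ is a mode. Its states and cost are

$$x_i=\tau_i(x_{i-1},v_i,\xi_i),\qquad J(\theta)=\sum_{i=1}^n c_i(x_{i-1},v_i,\xi_i). \tag{2}$$

With one mode, $\Theta$ is the set of permutations of $V$. Additional modes can represent further decisions or random disturbances.

The system has *size* $L$, where $L\ge2$ is an integer, if $n<L$, $|R|\le L$, $|X|\le L$, and every finite step cost has absolute value at most $2^L$. Thus the costs may be exponentially large. We have $|\Theta|\le L^{2n}$, and all finite values of $J$ lie in $[-M,M]$, where $M=L2^L$.

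Thresholds are integers and can be clipped to $[-M-1,M]$. Accuracy and probability parameters are rational. Running time counts table accesses, random draws and arithmetic operations on numbers of polynomial length.

Our problem is to test and estimate $F(t)$ when it is very small.

## 4 Quantifying heuristics by recursive decomposition

For $0<\alpha\le1$, write $\alpha=L^{-k}$ and define

$$\Phi(\alpha)=L^{\,C\left(1+k/\log(k+2)\right)}, \tag{3}$$

where $C$ is a sufficiently large absolute constant. For comparison, uniform sampling uses about $L^k$ evaluations. Separating the cases $\log(k+2)\ge C/\delta$ and $\log(k+2)<C/\delta$ gives

$$\Phi(\alpha)\le L^{C_\delta}\alpha^{-\delta}\quad\text{for every }\delta>0,\qquad C_\delta=C(1+2^{C/\delta}). \tag{4}$$

### 4.1 When there is no noise

**Theorem 1**

*Assumptions:*

1. *A sequencing system of size $L$ is given by its tables.*
2. *A threshold $t$ and parameters $\alpha\in(0,1]$ and $\varepsilon,\beta\in(0,1)$ are given.*

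*Conclusion: There is an $(\alpha,\varepsilon)$-test with error probability at most $\beta$ and worst-case running time at most*

$$\Phi(\alpha)\,\varepsilon^{-2}\log(2/\beta).$$

To quantify a design of finite cost, take $t=J(\theta_H)$ and accept $H_0$ on the answer "low". The Type II error probability is at most $\beta$. So is the Type I error probability, provided $\rho_H\le(1-\varepsilon)\alpha$.

The proof is in Appendix A. Its idea is to divide the steps into two groups, each a union of few intervals. The groups become independent systems once we fix the states at the interval ends and the set of jobs in each group. The states can be enumerated. The job set must be guessed, and for one fixed division a successful guess may be as rare as a good design.

We construct $s$ nearly independent divisions, each of which shares the difficulty evenly between its two groups. Their success probabilities have a product of at least roughly $\alpha$. One of them therefore succeeds with probability at least roughly $\alpha^{1/s}$, and it leaves two problems at level roughly $\sqrt\alpha$.

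The same construction measures the rank without a prescribed level.

**Theorem 2**

*Assumptions: A sequencing system of size $L$ is given by its tables, together with $t$ and $\varepsilon,\beta\in(0,1)$. The unknown value $\rho=F(t)$ is positive.*

*Conclusion: There is an algorithm that, with probability at least $1-\beta$, stops within time $\Phi(\rho)\varepsilon^{-2}\log(2/\beta)$ and returns $\hat\rho$ satisfying $|\hat\rho-\rho|\le\varepsilon\rho$. With $\varepsilon^{-3}$ in place of $\varepsilon^{-2}$, it also returns a design whose law is within total variation distance $\varepsilon+\beta$ of the uniform law on $\{\theta:J(\theta)\le t\}$.*

The original goal of OO is reached at the same cost.

**Corollary 1** *Given a sequencing system of size $L$ and $\alpha,\beta\in(0,1)$, one can find in time $\Phi(\alpha)\log(2/\beta)$ a design that, with probability at least $1-\beta$, is strictly beaten by less than a fraction $\alpha$ of $\Theta$.*

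Both statements are proved in Appendix B.

### 4.2 When there is noise

Now let the decision be the job order $\pi$ alone, and let the modes be independent uniform disturbances. The cost in Eq. 2 is then an observed performance $\hat J(\pi)$, and $F$ is its distribution function for a uniform order. The hypotheses concern the rank $\rho_H$ of an order $\pi_H$ under a true performance $J_{\rm true}$.

**Theorem 3**

*Assumptions:*

1. *The observations are generated by a given sequencing system of size $L$ with finite costs.*
2. *The law of the noise $\hat J(\pi)-J_{\rm true}(\pi)$ does not depend on $\pi$.*

*Conclusion: Fix $\gamma\in(0,1)$ and make one fresh observation $t=\hat J(\pi_H)$. Run the test of Theorem 1 at level $\alpha\gamma$, and accept $H_0$ on the answer "low". This takes time at most $\Phi(\alpha\gamma)\varepsilon^{-2}\log(2/\beta)$, and the Type II error probability is at most $\gamma+\beta$. Given any observation with $F(t)\le(1-\varepsilon)\alpha\gamma$, the test accepts with probability at least $1-\beta$.*

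*Proof* Let $G$ be the distribution function of the noise, and let $W_H=t-J_{\rm true}(\pi_H)$. Keeping only the orders at least as good as $\pi_H$ gives

$$F(t)=E_\pi\,G\big(t-J_{\rm true}(\pi)\big)\ge\rho_H\,G(W_H).$$

Under $H_1$, the event $F(t)<\alpha\gamma$ implies $G(W_H)<\gamma$. By Eq. 1 it has probability at most $\gamma$. The claims now follow from Theorem 1. □

For example, take $\gamma=0.04$, $\beta=0.01$ and $\varepsilon=1/4$. The Type II error probability is at most $0.05$, and the test accepts with probability at least $0.99$ when $F(t)\le0.03\alpha$. For this error level, the rule of Shen et al. (2010) requires the observation to beat $113.9/\alpha$ uniform samples. When $F(t)>0.03\alpha$, that rule accepts with probability at most $e^{-3.4}<0.04$. Hence our acceptance probability is never more than $0.04$ below theirs.

### 4.3 Limits to further improvement

The degree $C_\delta$ in Eq. 4 is unlikely to be bounded.

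**Proposition 1** *Suppose there is a constant $c$ such that, for every $\delta>0$, all sequencing systems admit $(\alpha,1/2)$-tests with error probability $1/4$ and time $O_\delta(L^c\alpha^{-\delta})$. Then, for every fixed $q$, a $q$-vertex clique can be detected in randomized polynomial time of degree independent of $q$.*

*Proof* We use a standard encoding by complementary bit strings. Pad the graph so that its vertex set is $\{0,1\}^d$. The jobs are the tuples $(i,j,p,b)$ with distinct $i,j\in[q]$, $p\in[d]$ and $b\in\{0,1\}$. Divide the steps into consecutive blocks:

- For each $i$, a block of length $(q-1)d$ must contain $\{(i,j,p,z_p):j\ne i,\ p\in[d]\}$ for some vertex $z$.
- For each $i<j$, a block of length $2d$ must contain $\{(i,j,p,1-z_p),(j,i,p,1-z'_p):p\in[d]\}$ for some edge $zz'$.

A violation costs $+\infty$, and all other steps cost zero. A block can be checked in any order by storing partial assignments to $z$ and $z'$. Thus $L=9^d$ suffices for large $d$.

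Since the blocks use disjoint jobs, a zero-cost design exists exactly when there is a $q$-clique. There are at most $q^2$ blocks, and the order within a block is irrelevant. So in that case $F(0)\ge q^{-2n}\ge L^{-k}$, where $k=\lceil2q^2\log q\rceil$. Apply the supposed test with $\alpha=L^{-k}$ and $\delta=1/k$. □

Improving the exponent $k/\log k$ would also have a consequence. Given $m$ families of $(n/m)$-subsets of $[n]$, consider choosing one set from each family to partition $[n]$. Storing the jobs read in the current block gives a system of size $L=\lceil(em)^{n/m}\rceil$, for fixed $m$ and large $n$. A solvable instance has $F(0)\ge m^{-n}\ge L^{-m}$. An exponent $o(k/\log k)$ in Eq. 3 would solve this problem in time $2^{\epsilon_m n}$, with $\epsilon_m\to0$ as $m\to\infty$. We know of no such algorithm. The recent subexponential algorithms for Set Cover require much smaller sets (Chen et al. 2026; Koana et al. 2026).

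## 5 Examples

*Example 1 The Traveling Salesman Problem*

Take $n+1$ cities with arbitrary, possibly asymmetric, $b$-bit integer distances. Fix the starting city and regard the others as jobs. The state is the current city, and the last step also charges the return trip. The size is $L=n+b+2$. By Theorem 2, the rank $\rho$ of any tour can be estimated to a fixed relative error in time $(n+b)^{O_\delta(1)}\rho^{-\delta}$.

*Example 2 The permutation Flow Shop Problem*

Take $m$ machines and integer processing times $p_{v,j}\in[0,p]$, where $p\ge1$. The state is the vector $(y_1,\dots,y_m)$ of current completion times. Processing job $v$ gives

$$y'_j=\max(y_j,y'_{j-1})+p_{v,j},\qquad y'_0=0 .$$

All reachable completion times are at most $(n+m)p$, so $L=((n+m)p+1)^m$ suffices. Charging $y'_m$ at every step gives the total completion time, which is the criterion of Shen et al. (2010). Charging it only at the last step gives the makespan.

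For fixed $m$ and polynomially bounded $p$, the size is polynomial in $n$. Membership in the top fraction $2^{-\sqrt n}$, for instance, can then be tested to a fixed tolerance in time $2^{O(\sqrt n/\log n)}$.

## 6 Conclusions

For explicitly given finite-state sequencing systems, the ordinal performance $\rho$ of any design can be measured in time $L^{C_\delta}\rho^{-\delta}$, for every $\delta>0$. The cost $1/\rho$ of uniform sampling is therefore not inherent in these problems.

Our constants are too large for practical use, and reducing them is a natural next task. It also remains open whether particular problems admit a smaller exponent than $k/\log k$ for rank estimation, and whether expected performance can be ranked as quickly when the noise depends on the design.

## Appendix A Proof of Theorem 1

Sections A.1–A.4 prove the decomposition lemma. Sections A.5–A.7 build the test from it. A system with no jobs is trivial, so assume $n\ge1$. Write

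$$A=\{\theta:J(\theta)\le t\},\qquad \rho=P(A)=F(t).$$

A *cut* of $I\subseteq[n]$ is an index $i\in[n-1]$ such that exactly one of $i,i+1$ lies in $I$. Fix an integer $s\ge1$ and put

$$B=2^{s+1},\qquad \eta=L^{-4B}.$$

Let $\mathcal I$ be the family of sets with at most $B$ cuts. It is closed under complements, and $|\mathcal I|\le2n^B\le L^{B+1}$.

### A.1 Subsystems and local ranks

Let $\theta(I)$ be the set of jobs that $\theta$ places at the steps in $I$. Let $\sigma$ assign a state to each cut of $I$, and let $U\subseteq V$ have size $|I|$.

The *subsystem* $(I,\sigma,U)$ has job set $U$ and executes the steps in $I$ in increasing order, with two changes:

- If $i-1$ is a cut, step $i$ starts from $\sigma(i-1)$.
- If $i$ is a cut, step $i$ costs $+\infty$ unless it ends in $\sigma(i)$.

This is again a sequencing system of size $L$. Denote its distribution function by $F_{I,\sigma,U}$.

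Take finite-cost designs of $(I,\sigma,U)$ and $(I^c,\sigma,V\setminus U)$ and interleave them. By induction over the steps, the resulting design passes through $\sigma$ at the cuts, and its cost is the sum of the two costs. Moreover, given $\theta(I)=U$, the two restrictions of a uniform design are independent and uniform. Hence, for every integer $u$,

$$P\{A\mid\theta(I)=U\}\ge F_{I,\sigma,U}(u)\,F_{I^c,\sigma,V\setminus U}(t-u). \tag{5}$$

Let $\theta$ have finite cost. An *$I$-variant* of $\theta$ is a design that agrees with it outside $I$. A variant is *admissible* if it has the same states as $\theta$ at the cuts of $I$ and costs at most $J(\theta)$. The *local rank* $\rho_I(\theta)$ is the fraction of $I$-variants that are admissible. Equivalently,

$$\rho_I(\theta)=F_{I,\sigma,\theta(I)}\big(J_I(\theta)\big), \tag{6}$$

where $\sigma$ lists the states of $\theta$ at the cuts and $J_I(\theta)$ is its cost over the steps in $I$.

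An admissible $I$-variant has the same states as $\theta$ before and after every step outside $I$. It is therefore also an admissible $(I\cup\{i\})$-variant. Adding one step multiplies the number of variants by at most $n|R|\le L^2$, so

$$\rho_{I\cup\{i\}}(\theta)\ge L^{-2}\rho_I(\theta). \tag{7}$$

### A.2 Most good designs are typical

**Lemma 1** *Let $\rho>0$. At least half of the designs $\theta\in A$ satisfy both of the following conditions:*

*(a) $\rho_I(\theta)\rho_{I^c}(\theta)\ge\eta\rho$ for all $I\in\mathcal I$;*

*(b) $\rho_{I'}(\theta)\ge\eta\rho_I(\theta)$ whenever $I,I'\in\mathcal I$ differ in one element.*

We call these designs *typical*.

*Proof* For a uniform design of a fixed subsystem, let $Y$ be the value of the subsystem's distribution function at the cost of that design. Put $Y=1$ if the cost is infinite. Then $P\{Y\le z\}\le z$ and $Y\ge L^{-2n}$. Integrating the tail of $1/Y$ gives

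$$E[1/Y]\le1+2n\ln L\le L^2 .$$

For (a), fix $I$ and $\sigma$, and condition only on $\theta(I)$. The variables $Y,Y'$ of the two subsystems are independent, so

$$P\{YY'<\eta\rho\}\le\eta\rho\,E[1/Y']\le L^2\eta\rho .$$

There are at most $L^B$ choices of $\sigma$ and $L^{B+1}$ choices of $I$. By Eq. 6, the probability that $\theta$ lies in $A$ and violates (a) is at most $L^{2B+3}\eta\rho$.

For (b), Eq. 7 settles the case $I'\supset I$. Suppose $I'\subset I$, and let $p(\theta)$ be the fraction of $I$-variants of $\theta$ that lie in $A$. This quantity depends only on the coordinates outside $I$. It has mean $\rho$, and $\rho_I\le p$ on $A$.

Condition on the coordinates outside $I'$, which fixes $p$ and $\theta(I')$. For each assignment $\sigma$ to the cuts of $I'$, the subsystem $(I',\sigma,\theta(I'))$ has $P\{Y<\eta p\}\le\eta p$. Summing over $\sigma$ and averaging gives

$$P\{\theta\in A,\ \rho_{I'}<\eta\rho_I\}\le L^B\eta\rho .$$

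There are at most $L^{B+2}$ such pairs $(I,I')$. The atypical designs in $A$ thus have total probability at most $(L^{2B+3}+L^{2B+2})\eta\rho$. This is at most $\rho/2$ because $B\ge4$. □

### A.3 Nearly independent balanced divisions

Call $I$ *balanced for $\theta$* if both $\rho_I(\theta)$ and $\rho_{I^c}(\theta)$ are at least $\eta^2\sqrt\rho$. The *cells* of $I_1,\dots,I_j$ are the nonempty classes of steps with the same pattern of membership in these sets. For $j=0$, the only cell is $[n]$.

**Lemma 2** *For every typical $\theta$ there are sets $I_1,\dots,I_s\in\mathcal I$, each balanced for $\theta$, such that for every $j$ and every cell $K$ of $I_1,\dots,I_{j-1}$,*

$$|I_j\cap K|\in\big\{\lfloor|K|/2\rfloor,\ \lfloor|K|/2\rfloor+1\big\}. \tag{8}$$

*Proof* Suppose $I_1,\dots,I_{j-1}$ have been chosen. List each cell $K$ in increasing order, and place a window on its first $\lfloor|K|/2\rfloor$ elements. Alternately add the next element to the window and delete its first element, until the window is the complement in $K$ of its initial position. Do this for the cells one after another.

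The union of the windows follows a path of sets that changes one element at a time. The path ends at the complement of its starting set, and every set on it satisfies Eq. 8.

If $i$ is not a cut of any earlier set, then $i$ and $i+1$ are consecutive in one cell. Such an $i$ can be a cut of the current set only at an end of a window. Stage $j$ therefore introduces at most $2^j$ new cuts. Every set on the path has at most $2+4+\dots+2^j<B$ cuts, and so belongs to $\mathcal I$.

The difference $\rho_I-\rho_{I^c}$ takes opposite values at the two ends of the path. Hence there are adjacent sets $I,I'$ on it, in some order, with

$$\rho_I\ge\rho_{I^c},\qquad \rho_{I'}\le\rho_{(I')^c}.$$

By (a), both $\rho_I$ and $\rho_{(I')^c}$ are at least $\sqrt{\eta\rho}$. By (b), $\rho_{I'}\ge\eta\sqrt{\eta\rho}$. Thus $I_j=I'$ is balanced. □

### A.4 The decomposition lemma

**Lemma 3** *Let $\rho>0$. There is $I\in\mathcal I$ such that, for at least a fraction $\eta\rho^{1/s}$ of the $|I|$-element sets $U\subseteq V$, some assignment $\sigma$ and some integer $u$ satisfy*

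$$F_{I,\sigma,U}(u)\ge\eta^2\sqrt\rho,\qquad F_{I^c,\sigma,V\setminus U}(t-u)\ge\eta^2\sqrt\rho. \tag{9}$$

*Proof* By Lemmas 1 and 2 and the pigeonhole principle, a single tuple $(I_1,\dots,I_s)$ satisfies Lemma 2 for all designs in a set $A'\subseteq A$ with

$$P(A')\ge\tfrac12\rho\,|\mathcal I|^{-s}.$$

Let $\mathcal U_j=\{\theta(I_j):\theta\in A'\}$. Every $U\in\mathcal U_j$ satisfies Eq. 9 with $I=I_j$. Indeed, take $\sigma$ and $u=J_I(\theta)$ from a corresponding $\theta\in A'$, and note that $t-u\ge J_{I^c}(\theta)$.

For a uniform design, the tuple $(\theta(I_1),\dots,\theta(I_s))$ specifies exactly which jobs occupy each final cell. It is therefore uniform on a set of size

$$\Lambda=\prod_{j=1}^s\ \prod_{K}\binom{|K|}{|K\cap I_j|},$$

where $K$ ranges over the cells of $I_1,\dots,I_{j-1}$.

By Eq. 8, each factor is at least $2^{|K|}/(2(|K|+1))\ge2^{|K|}L^{-2}$. There are fewer than $2^s$ factors, and for each $j$ the cell sizes sum to $n$. Thus $\Lambda\ge2^{ns}L^{-B}$, and

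$$\tfrac12\rho\,|\mathcal I|^{-s}\le P(A')\le\frac{\prod_j|\mathcal U_j|}{\Lambda}\le L^B\prod_{j=1}^s\frac{|\mathcal U_j|}{2^n}.$$

For some $j$, it follows that $|\mathcal U_j|/2^n\ge L^{-2B-2}\rho^{1/s}\ge\eta\rho^{1/s}$. There are at most $2^n$ sets of size $|I_j|$, which proves the lemma. □

### A.5 A rough estimate

Fix $\alpha=L^{-k}$. In this section and the next, assume that we have $(\lambda,1/2)$-tests with error probability $1/4$ for all systems of size $L$ and all levels

$$\lambda\ge L^{-(k/2+9B)}. \tag{10}$$

We call them *inner tests*. Section A.7 supplies them by recursion.

Inner tests allow a *threshold search* on the distribution function $G$ of such a system. First test at $M$, and stop if the answer is "low". Otherwise bisect $[-M-1,M]$, keeping a lower endpoint known to have $G<\lambda$ and an upper endpoint with answer "high". This uses $O(L)$ tests. If none errs, the search either establishes $G(M)<\lambda$ or returns $u$ with

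$$G(u-1)<\lambda,\qquad G(u)>\lambda/2. \tag{11}$$

Put

$$\ell=\lceil\log(2/\alpha)\rceil,\qquad N_0=\ell\,\lceil\eta^{-1}\alpha^{-1/s}\rceil,\qquad \Gamma=16L^{B+1}N_0\,\eta^{-4}.$$

**Lemma 4** *For any system of size $L$ and any threshold, one can compute a random number $h\in[\alpha,1]$ such that*

$$E[\rho/h]\le3,\qquad E[h]\le3\alpha+\ell\Gamma\rho. \tag{12}$$

*The computation uses at most $L^{O(B)}\ell^{O(1)}\alpha^{-1/s}$ inner tests and other operations.*

*Proof* For a guess $g\in[\alpha,1]$, let $\lambda$ be the largest power of two not exceeding $\eta^2\sqrt g$. It satisfies Eq. 10. Run the following *filter*.

1. For every $I\in\mathcal I$, draw $N_0$ independent uniform sets $U$ of size $|I|$.
2. For each drawn pair $(I,U)$ and every $\sigma$, run the threshold search on $(I,\sigma,U)$ at level $\lambda$.
3. If the search returns $u$, test $(I^c,\sigma,V\setminus U)$ at threshold $t-u$ and level $\lambda$.
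4. Accept $g$ if any test in step 3 answers "high".

This takes at most $Q=O(L^{2B+2}N_0)$ tests. Repeat each of them $O(\log(Q/\alpha))$ times, so that the probability of any error is at most $\alpha/2$.

Suppose $\rho\ge g$. By Lemma 3, some drawn pair satisfies Eq. 9, except with probability $e^{-\ell}\le\alpha/2$. Let $\sigma,u^*$ be its witnesses. If no test errs, the search returns $u\le u^*$ by Eq. 11, and step 3 then answers "high". So $g$ is accepted with probability at least $1-\alpha$.

Now let $\rho$ be arbitrary. If $g$ is accepted and no test errs, Eq. 5 shows that some drawn pair has $P\{A\mid\theta(I)=U\}>\lambda^2/4$. For fixed $I$, this conditional probability has mean $\rho$ over $U$. Markov's inequality and $\lambda^2\ge\eta^4g/4$ give

$$P\{g\text{ is accepted}\}\le\alpha+\Gamma\rho/g .$$

Run the filter for each $g=\alpha,2\alpha,4\alpha,\dots$ not exceeding 1. There are at most $\ell$ such values, and their sum is at most 2. Let $h$ be the largest accepted value, or $\alpha$ if none is accepted. Then

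$$E[h]\le\alpha+\sum_g g\,(\alpha+\Gamma\rho/g)\le3\alpha+\ell\Gamma\rho .$$

If $\rho<\alpha$, then $\rho/h\le1$. Otherwise some guess lies in $(\rho/2,\rho]$ and is accepted with probability at least $1-\alpha$. Since $h\ge\alpha$ always, $E[\rho/h]\le2+\alpha\cdot\alpha^{-1}=3$. □

### A.6 From a rough estimate to an accurate one

For a prefix $y$ of a design, let $f(y)=P\{A\mid\theta\text{ begins with }y\}$. If $y$ has finite cost, the remaining jobs and steps form a system of size $L$. The number $f(y)$ is its distribution function at $t$ minus the cost of $y$. Lemma 4 thus provides $h(y)$ satisfying Eq. 12 with $f(y)$ in place of $\rho$. If $y$ has infinite cost, $h(y)=\alpha$ does so.

A *particle* is a pair $(y,w)$ of a prefix and a weight. Generation 0 consists of the empty prefix with weight 1. Put

$$w_0=\frac{\varepsilon^2\alpha}{96L^3}.$$

For $i<n$, each particle $(y,w)$ of generation $i$ independently produces children as follows.

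1. Compute a fresh value $h=h(y)$.
2. Round $wh/w_0$ at random to an adjacent integer $\nu$, preserving its mean. Given $h$, we have $\operatorname{Var}\nu\le E\nu=wh/w_0$.
3. Create $\nu$ children of weight $w_0/h$. Each independently extends $y$ by a uniform unused job and a uniform mode.

For $A'\subseteq\Theta$, let $Z(A')$ be the total weight of the particles of generation $n$ whose designs lie in $A'$.

**Lemma 5** *For every $A'\subseteq\Theta$,*

$$E[Z(A')]=P(A'),\qquad\text{and}\qquad \operatorname{Var}Z(A)\le\varepsilon^2\alpha\rho/32. \tag{13}$$

*If $\rho\le4\alpha$, the expected total number of particles is at most $N_1=672L^4\ell\Gamma\varepsilon^{-2}$.*

*Proof* Given $h$, the children of $(y,w)$ have expected total weight $w$, spread uniformly over the extensions of $y$. By induction, every function $\psi$ on prefixes of length $i$ satisfies

$$E\sum_{(y,w)\text{ in generation }i}w\,\psi(y)=E\,\psi(\text{a uniform prefix of length }i). \tag{14}$$

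This proves the first claim.

Let $Z_i=\sum wf(y)$, summed over generation $i$. This is a martingale with $Z_0=\rho$ and $Z_n=Z(A)$. Let $y'$ be a uniform extension of $y$. There are at most $L^2$ extensions, so $f(y')\le L^2f(y)$ and $E[f(y')^2]\le L^2f(y)^2$.

Given $h$, the contribution of the children of $(y,w)$ to $Z_{i+1}$ has mean $wf(y)$ and variance

$$\Big(\frac{w_0}{h}\Big)^2\Big(E\nu\cdot\operatorname{Var}f(y')+\operatorname{Var}\nu\cdot f(y)^2\Big)\le\frac{w_0w}{h}\,L^2f(y)^2 .$$

The mean does not depend on $h$. Averaging over $h$ by Eq. 12 therefore bounds the variance by $3w_0L^2wf(y)$. Different particles reproduce independently, so

$$E[(Z_{i+1}-Z_i)^2]\le3w_0L^2E[Z_i]=3w_0L^2\rho .$$

Summing over the $n<L$ steps gives the variance bound.

Finally, by Eqs. 12 and 14, each generation after the first has expected size at most $(3\alpha+\ell\Gamma\rho)/w_0$. For $\rho\le4\alpha$ this is at most $672L^3\ell\Gamma\varepsilon^{-2}$. There are at most $L$ generations in all. □

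### A.7 The test and its running time

Let $\alpha=L^{-k}$ and $k_0=216^2$. We distinguish two cases.

- If $k\le k_0$, draw $\lceil32/(\varepsilon^2\alpha)\rceil$ uniform designs and let $Z$ be their empirical distribution. Then Eq. 13 holds, and the time is $\varepsilon^{-2}L^{O(1)}$.
- If $k>k_0$, take $s=\lceil(\log k)/2\rceil$ and run the particle process. Abort before the total number of particles would exceed $8N_1$. Here $2\sqrt k\le B\le4\sqrt k$, so $k/2+9B\le2k/3$. The inner tests are therefore available by recursion.

Answer "high" if the run is aborted or $Z(A)\ge(1-\varepsilon/2)\alpha$. Otherwise answer "low". In the analysis, $Z$ refers to the process continued without abortion.

If $\rho\ge\alpha$, the answer "low" requires $|Z(A)-\rho|\ge\varepsilon\rho/2$. By Eq. 13 and Chebyshev's inequality, this has probability at most $1/8$.

If $\rho\le(1-\varepsilon)\alpha$, the answer "high" requires either an abortion or $Z(A)-\rho\ge\varepsilon\alpha/2$. By Markov's and Chebyshev's inequalities, each has probability at most $1/8$. Thus the error probability is at most $1/4$, as the recursion requires.

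Let $T(k)$ be the worst-case time with $\varepsilon=1/2$, over all systems of size $L$ and all levels at least $L^{-k}$. For $k>k_0$, multiplying $8N_1$ by the cost in Lemma 4 bounds the time of one run by

$$\varepsilon^{-2}L^{O(B)}\ell^{O(1)}\alpha^{-2/s}\,T(2k/3)\le\varepsilon^{-2}L^{ck/\log k}\,T(2k/3), \tag{15}$$

where $c$ is an absolute constant. Here we used $B=O(\sqrt k)$, $\ell\le k\log L+2$ and $\alpha^{-2/s}\le L^{4k/\log k}$.

For $k>k_0$, the function $k/\log k$ is increasing, and replacing $k$ by $2k/3$ multiplies it by at most $3/4$. The exponents obtained by iterating Eq. 15 are therefore dominated by a geometric series. One run takes time $\varepsilon^{-2}L^{O(1+k/\log(k+2))}$. A majority vote over $O(\log(2/\beta))$ runs proves Theorem 1. □

## Appendix B Proofs of Theorem 2 and Corollary 1

### B.1 Estimation

Run $(2^{-j},1/2)$-tests for $j=1,2,\dots,2L^2$, each with error probability $\beta/(8L^2)$, and stop at the first answer "high". With probability at least $1-\beta/4$, none errs. In that case such an answer occurs, because $\rho\ge L^{-2n}\ge2^{-2L^2}$. If it occurs at index $j$, then $\alpha=2^{-j-1}$ satisfies

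$$\alpha<\rho\le4\alpha .$$

At this level, a run from Section A.7 finishes with $|Z(A)-\rho|\le\varepsilon\rho$ with probability at least $1-1/8-1/32$. Record zero for an aborted run, and return the median of $O(\log(2/\beta))$ runs. All levels used outside the recursion are at least $\rho/4$. The time bound follows after enlarging $C$.

### B.2 Sampling

Make one more run at the same level, with abortion limit $8N_1/\varepsilon$. Choose a final design in $A$ with probability proportional to its weight. If the run is aborted or $Z(A)=0$, return any design.

For $A'\subseteq A$, with the convention $0/0=0$,

$$\left|\frac{Z(A')}{Z(A)}-\frac{Z(A')}{\rho}\right|\le\left|1-\frac{Z(A)}{\rho}\right| .$$

By Eq. 13, the right side has mean at most $\varepsilon/\sqrt{32}$. The abortion probability is at most $\varepsilon/8$. Allowing also for an incorrect level, the output lies in $A'$ with probability at least $P(A')/\rho-\varepsilon-\beta$. This holds for every $A'\subseteq A$, which gives the total variation bound and proves Theorem 2. □

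### B.3 Finding a good enough design

Run the threshold search of Section A.5 on the whole system at level $\alpha$, using Theorem 1 with total error probability $\beta/2$. Suppose no test errs. If the search establishes $F(M)<\alpha$, any design will do.

Otherwise it returns $t$ with $F(t-1)<\alpha$ and $F(t)>\alpha/2$. Apply Section B.1 at this threshold with $\varepsilon=1/2$ and error probability $\beta/2$. When it succeeds, its estimate is positive, so one of its runs contains a design of cost at most $t$. This design is strictly beaten by at most a fraction $F(t-1)<\alpha$ of $\Theta$. Stopping the computation at the stated time bound, with $C$ large enough, proves Corollary 1. □
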